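# Minimax-Optimal Safety Filters for Unknown Discrete-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter is constructed for discrete-time linear systems whose model and Gaussian noise covariance are both unknown. Its safety guarantee needs no prior bound on the model, the noise, or the states, and no persistence of excitation. We measure conservatism by the constraint tightening accumulated in excess of that of an oracle that knows the system. With $m$ inputs and nondegenerate noise of level $\sigma$, the smallest worst-case excess over $T$ steps is shown to be asymptotic to $\sigma\sqrt{2mT\log T\log\log T}$. The filter attains this value up to a factor arbitrarily close to one. Its dependence on the dimensions and the confidence level is also optimal over long horizons. The main tool is least squares with a forgetting factor driven by the leverage of each sample, which replaces the logarithm in the usual confidence radius by an iterated logarithm.

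## I. Introduction

A safety filter sits between a nominal controller and a plant, and changes the control input only as much as the constraints require. When the plant is unknown, the filter must tighten the constraints to cover both the process noise and its own modelling error. Too little tightening is unsafe, while too much overrides inputs that were harmless. Moreover, the filter does not choose its data: the nominal controller may excite the plant poorly, or react to past noise in any way. This paper determines how much tightening is needed.

Our starting point is the filter of Farokhi, Leong, Zamani, and Shames [1]. Their main theorem ensures one-step safety with probability $1-\delta$, given known bounds on the noise covariance ($W\preceq rI$), the model, and the states. For $n$ states, their tightening never falls below $\sqrt{2rn/\delta}$, and its model-dependent part is shown to vanish under persistence of excitation. Their second theorem learns $W$, using persistence of excitation, a split of the data, and $n\ge2$. We improve these results in three ways.

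1. Safety is proved without any of these assumptions, by a single confidence event that covers all times (Theorem 1).
2. The accumulated excess over the oracle tightening, which is linear in $T$ in [1], is reduced to $O\big(\sqrt{(n+m+\log(\eta^{-1}\log T))\,mT\log T}\big)$ at confidence $1-\eta$, with no persistence of excitation (Theorem 2).
3. No valid tightening rule does better, even if it knows $A$ and $W$. For fixed dimensions, the leading constants also match (Theorem 3).

Other approaches to safe learning include predictive safety certification [2] and constrained linear quadratic control [3], [4]. Recently, Hutchinson, Jiang, and Alizadeh [5] obtained $\tilde O(\sqrt T)$ regret under chance constraints. Their algorithm uses $W$ and a bound on the model and designs its own inputs, so it addresses a different problem from filtering an arbitrary controller.

The standard confidence set for adaptively collected data is the ellipsoid of [6], whose squared radius is of order $(n+m)\log T$. Even with known $W$ and exact Gaussian quantiles, it gives an excess of $O((n+m)\sqrt T\log T)$. The logarithm in that radius is unavoidable when errors are measured by the ordinary Gram matrix [7], [8]. The iterated-logarithm bound of [9] pays instead for the logarithm of the condition number, which can be of order $\log T$ here. Unknown variance is treated in [10] for randomized experiments, and in [11] under known bounds on the regressors and the sub-Gaussian parameter. The closest rates arise in linear contextual bandits of dimension $p$, where the lower bound $p\sqrt{T\log T}$ of [12] is matched in [13] up to powers of $\log\log T$. Those results bound expected regret, whereas a filter needs confidence bounds that hold at all times.

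Several of our ingredients are classical. Variable forgetting factors are used in adaptive control to track changing parameters [14], and discounted least squares is used in bandits [15]; see [16] for the difficulty of making its bounds uniform in time. We use the error recursion of Lai and Wei [17] and the method of mixtures [18]. Our lower bound takes geometrically growing inputs from [12], and its iterated logarithm is in the spirit of Farrell [19]. To our knowledge, using forgetting to shrink the confidence radius for a *constant* parameter is new, as are the matching bounds.

Section II states the problem, and Section III develops the estimators. Section IV presents the filter and bounds its conservatism. Section V gives the lower bound, and Section VI concludes. The proofs are in the appendices.

*Notation.* The $i$-th row of $H$ is $H_i$, and $e_1$ is the first unit vector. We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm, and $V^\dagger$ for the pseudo-inverse. Also, $\|z\|_M=(z^\top Mz)^{1/2}$ and $t_+=\max\{t,0\}$. The standard normal distribution function is $\Phi$. The norm of a standard Gaussian vector in $\mathbb R^j$ is denoted by $\chi_j$, and its $(1-\delta)$-quantile by $\chi_{j,1-\delta}$.

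## II. Problem Formulation

Consider the system
$$x[k+1]=Ax[k]+Bu[k]+w[k]=\Theta z[k]+w[k],\tag{1}$$
where $x[k]\in\mathbb R^n$, $u[k]\in\mathbb R^m$, $\Theta=[A\ B]$, and $z[k]=(x[k],u[k])\in\mathbb R^p$ with $p=n+m$. Inputs lie in a polyhedron $\mathcal U$. The safe sets are $\mathcal X_k=\{x\mid H[k]x\le h[k]\}$, where $H[k]$ has at most $l$ rows, each normalized to unit length.

**Assumption 1.** There is a complete filtration $(\mathcal F_k)$ such that $x[k]$, $u[k]$, $H[k+1]$, and $h[k+1]$ are $\mathcal F_k$-measurable, and $w[k]\sim\mathcal N(0,W)$ is independent of $\mathcal F_k$.

The matrices $\Theta$ and $W\succeq0$ are unknown. Prior knowledge is optional. We let $r,s\in(0,\infty]$ be known numbers with $\|W\|\le r$ and $\|\Theta\|\le s$, and $r=s=\infty$ is allowed.

Write $\sigma(a)=\|a\|_W$ and $\sigma=\|W\|^{1/2}$. Fix $\delta,\eta\in(0,1/2]$ and put
$$q=\min\{\Phi^{-1}(1-\delta/l),\ \chi_{n,1-\delta}\},\qquad U_k^\star(u,a)=a^\top(Ax[k]+Bu)+q\,\sigma(a).$$
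Markov's inequality gives $0\le q\le\sqrt{n/\delta}$. An oracle that knows the system imposes
$$U_k^\star(u,H_i[k+1]^\top)\le h_i[k+1]\quad\text{for all }i.\tag{2}$$
This ensures $\mathbb P\{x[k+1]\in\mathcal X_{k+1}\mid\mathcal F_k\}\ge1-\delta$, and is equivalent to it when $l=1$.

**Definition 1 (Valid rule).** A *tightening rule* computes, from $x[0],\dots,x[k]$, $u[0],\dots,u[k-1]$, and possibly an independent random seed, a value $U_k(u,a)\in(-\infty,\infty]$ for each $u\in\mathcal U$ and unit vector $a$. The map is jointly Borel. The rule is *$\eta$-valid* on a class of systems if, for each system in the class and all inputs obeying Assumption 1,
$$\mathbb P\{U_k(u,a)\ge U_k^\star(u,a)\text{ for all }k,u,a\}\ge1-\eta .$$

The filter associated with a rule imposes (2) with $U_k$ in place of $U_k^\star$. Validity is required for all $u$ and $a$ because the nominal input and the next constraint are arbitrary. The *conservatism* of a rule along a trajectory is
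$$C_T=\sum_{k=0}^{T-1}\min\Big\{1,\ \max_i\big[(U_k-U_k^\star)(u[k],H_i[k+1]^\top)\big]_+\Big\}.$$
When a tightened constraint is active, the difference in brackets is the slack left unused in (2). The cap at one limits the charge for steps at which nothing can yet be certified.

**Problem 1.** Find an $\eta$-valid rule, convex in $u$, whose worst-case conservatism is as small as possible.

## III. Preliminary Results

Fix $\epsilon\in(0,1/2]$ and a regularization weight $\lambda\ge0$, with $\lambda=0$ if $s=\infty$. Put $b=\sqrt\lambda\,s$, with $b=0$ if $\lambda=0$. Starting from $V[0]=\lambda I$, $Y[0]=0$, and $\tau_0=0$, define
$$g_k=z[k]^\top\big(V[k]+z[k]z[k]^\top\big)^\dagger z[k],\qquad \mu_k=\frac{\epsilon g_k}{p},\qquad\gamma_k=\frac1{1+\mu_k},$$
$$V[k+1]=\gamma_k\big(V[k]+z[k]z[k]^\top\big),\qquad Y[k+1]=\gamma_k\big(Y[k]+x[k+1]z[k]^\top\big),\tag{3}$$
and $\tau_{k+1}=\tau_k+\mu_k$. The learned model is $\hat\Theta[k]=Y[k]V[k]^\dagger$.

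The number $g_k\in[0,1]$ is the leverage of the new sample. In any fixed output direction, that sample adds at most $g_k$, on average, to the squared normalized estimation error. Forgetting removes a fraction of about $\epsilon g_k/p$. The two effects balance at an error of order $p/\epsilon$, however the inputs are chosen. To state this precisely, let
$$\beta_k^2=\frac1{(1-\epsilon)^2}\left[\Big(\frac p\epsilon+n\Big)\log\frac1\epsilon+2\log\frac{3n(1+\tau_k)^{1+\epsilon}}{\epsilon\eta}\right],\qquad \nu_k=\sqrt n+\sqrt{2\log\frac{8(k+1)^3}\eta}.\tag{4}$$

**Proposition 1.** There is an event $\mathcal E$ with $\mathbb P\{\mathcal E\}\ge1-\eta$ on which, for all $k\ge0$ and $a\in\mathbb R^n$,
$$\big\|(\hat\Theta[k]-\Theta)^\top a\big\|_{V[k]}\le\beta_k\sigma(a)+b\|a\|.$$

*Proof.* See Appendix II, where $\mathcal E$ is defined. ∎

The covariance is learned from the same data. Let $\hat w[t]=x[t+1]-\hat\Theta[t]z[t]$ and
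$$R[k]=\sum_{t<k}(1-g_t)\hat w[t]\hat w[t]^\top,\qquad D_k=k-2\nu_k\sqrt k-2(1+\tau_k)\beta_k^2 .$$
When $D_k>0$, set $\overline W[k]=\big(R[k]+2(1+\tau_k)b^2I\big)/D_k$.

**Proposition 2.** On $\mathcal E$, for every $k$ with $D_k>0$,
$$W\preceq\overline W[k]\preceq\frac{(\sqrt k+\nu_k)^2\,W+3(1+\tau_k)b^2I}{D_k}.$$

*Proof.* See Appendix III. ∎

It remains to show that forgetting loses little information. For $d,\lambda_0>0$ and $0\le k_0\le T$, define
$$\mathcal B_T=\Big\{\sum_{k<T}\|z[k]\|^2\le pTd^2,\ \ V[k_0]\succeq\lambda_0I\Big\},\qquad L=\log\frac{\lambda+Td^2}{\lambda_0}+\frac{k_0}p .$$
We take $\lambda_0\le\lambda+Td^2$, since otherwise $\mathcal B_T$ is empty. These constants enter only the analysis and are unknown to the filter. If $\lambda>0$, the second condition in $\mathcal B_T$ holds automatically with $k_0=0$ and $\lambda_0=\lambda$. If $\lambda=0$, it asks for excitation once, at the start.

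Our asymptotic statements allow the dimensions and the confidence level to vary with the horizon.

**Definition 2 (Long-horizon regime).** We let $T\to\infty$ with $W\succeq r_0I$ and $k_0=O(p)$. The numbers $\epsilon,\delta,\lambda,\lambda_0,s,d,\sigma$, and $r_0>0$ are fixed. The quantities $n,m,\eta$ may depend on $T$, subject to
$$p+\log(1/\eta)=T^{o(1)},\qquad n\log\log T=o(m\log T).$$
We write $\Lambda=\log(\eta^{-1}\log T)$.

Any fixed $n,m,\eta$ satisfy these conditions. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform over systems, inputs, and constraints.

**Proposition 3.** On $\mathcal B_T$,
$$\sum_{k<T}g_k\le\frac{pL}{1-\epsilon},\qquad\tau_T\le\frac{\epsilon L}{1-\epsilon}\le L.\tag{5}$$
In the long-horizon regime, on $\mathcal E\cap\mathcal B_T$,
$$\sum_{k<T}\sqrt{g_k}\le\frac{1+o(1)}{1-\epsilon}\sqrt{mT\log T}.\tag{6}$$

*Proof.* See Appendix IV. ∎

Let $\bar\beta$ be the value of $\beta_k$ in (4) with $\tau_k$ replaced by $L$. By (5), $\beta_k\le\bar\beta$ on $\mathcal B_T$ for $k\le T$. In the long-horizon regime, $\bar\beta^2=O(p+\Lambda)$, compared with $O(p\log T+\log(1/\eta))$ in [6]. Only $m$ appears in (6) because the process noise excites the states.

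## IV. Data-Driven Safety Filter

For a unit vector $a$, let $\bar\sigma_k(a)=\min\{\sqrt r,\|a\|_{\overline W[k]}\}$ if $D_k>0$, and $\bar\sigma_k(a)=\sqrt r$ otherwise. With $z=(x[k],u)$, define
$$U_k(u,a)=a^\top\hat\Theta[k]z+q\,\bar\sigma_k(a)+\big(\beta_k\bar\sigma_k(a)+b\big)\|z\|_{V[k]^\dagger}.\tag{7}$$
We set $U_k(u,a)=\infty$ if $\bar\sigma_k(a)=\infty$ or $z\notin\operatorname{range}V[k]$. Given a nominal input $\bar u[k]$, the filter solves
$$u[k]\in\arg\min_{u\in\mathcal U}\|u-\bar u[k]\|\quad\text{s.t.}\quad U_k(u,H_i[k+1]^\top)\le h_i[k+1]\ \text{ for all }i.\tag{8}$$
This is a second-order cone program whose size does not grow with $k$. Any other objective can be used. If (8) is infeasible, an arbitrary fallback input is applied and the estimates are still updated.

**Theorem 1.** Under Assumption 1, the rule (7) is $\eta$-valid on the class $\|W\|\le r$, $\|\Theta\|\le s$, which contains all systems if $r=s=\infty$. With probability at least $1-\eta$, simultaneously at all times $k$ at which (8) is feasible,
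$$\mathbb P\{x[k+1]\in\mathcal X_{k+1}\mid\mathcal F_k\}\ge1-\delta .$$
In particular, $\mathbb P\{\text{(8) is feasible at time }k\text{ and }x[k+1]\notin\mathcal X_{k+1}\}\le\delta+\eta$ for every $k$.

*Proof.* See Appendix V. ∎

Using $\delta/2$ for both levels gives the safety guarantee of [1, Theorems 1 and 2] without their prior bounds, excitation condition, or data split. The current state need not be safe, $W$ may be singular, and $n=1$ is allowed.

### A. Conservatism Without Persistence of Excitation

**Theorem 2.** For any inputs and constraints obeying Assumption 1, the rule (7) satisfies the following.

(a) Let $T\ge2$, $\varsigma=\sigma+b$, and $\Gamma=\nu_T^2+(1+L)\bar\beta^2$. There is an absolute constant $c$ such that, for every $W\succeq0$, on $\mathcal E\cap\mathcal B_T$,
$$C_T\le c\Big[\varsigma\bar\beta\sqrt{pTL}+q\varsigma(\nu_T+\sqrt L)\sqrt T+(1+q\varsigma\log T)\Gamma\Big].$$

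(b) In the long-horizon regime, on $\mathcal E\cap\mathcal B_T$,
$$C_T=O\Big(\sqrt{(n+m+\Lambda)\,mT\log T}\Big).$$

(c) If, in addition, $n,m,\eta$ are fixed, then on $\mathcal E\cap\mathcal B_T$, outside an event of probability $o(1)$,
$$C_T\le\Big(\frac{\sqrt{1+\epsilon}}{(1-\epsilon)^2}+o(1)\Big)\,\sigma\sqrt{2mT\log T\log\log T}.$$

*Proof.* See Appendix VI. ∎

The estimate $\hat\Theta[k]$ need not converge to $\Theta$. The theorem shows that the filter nevertheless approaches the oracle, on average, at the inputs that are actually applied.

### B. Comparison With Earlier Tightenings

Take $n=10$, $\delta=0.01$, and one half-space with normal $a$. The noise term in [1, Theorem 1] is about $44.7\sqrt r$ at all times. The noise term in (7) tends to about $2.58\,\sigma(a)$ along trajectories of bounded mean-square size, when both levels are set to $\delta/2$ to give the same guarantee.

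For fixed dimensions, Theorem 2 improves the bound obtained from [6] by a factor of order $\sqrt{\log T/\log\log T}$. This does not contradict [7], [8], because our radius multiplies a norm defined by the discounted matrix $V[k]$. At a particular time, the model term in (7) can be larger than its undiscounted counterpart. The gain is in the worst-case sum.

## V. Lower Bound on Constraint Tightening

The next result applies to every valid rule, whether or not it is convex or based on least squares.

**Theorem 3.** Consider the long-horizon regime with $s<\infty$, and suppose that $\mathcal U$ contains a ball of fixed radius about the origin. Let $A=0$, $W=\sigma^2I$, and $x[0]=0$ be known. Fix $\theta>0$. For every rule that is $\eta$-valid on the class $\|B\|_F\le s$, there are a matrix $B$ in this class, random open-loop inputs, and single-row constraints such that, with probability at least $1-\eta-o(1)$,
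$$C_T\ge(1-\theta)\,\sigma\sqrt{\max\Big\{2\Lambda,\frac{n+m}{32}\Big\}\,mT\log T}$$
and $\sum_{k<T}\|z[k]\|^2\le4\sigma^2pT$.

*Proof.* See Appendix VII. ∎

For $\lambda>0$, these trajectories lie in $\mathcal B_T$ with $d=2\sigma$. Hence Theorem 2(b) has the optimal order jointly in $n,m,\eta$, and $T$. For fixed $n,m$ and $\eta<1/2$, we have $\Lambda\sim\log\log T$. Taking $\epsilon$ and $\theta$ small then shows that the minimax conservatism is asymptotic to
$$\sigma\sqrt{2mT\log T\log\log T}.$$
Thus, to leading order in the worst case, not knowing $A$ and $W$ costs nothing.

**Remark 1.** The inputs in Theorem 3 can be produced by the filter itself. Supply them as nominal inputs, and set $h[k+1]=U_k(\bar u[k],H[k+1]^\top)$ when this is finite. They then pass unchanged, with the tightened constraint active. At the remaining times, make the problem infeasible and use them as fallback inputs, or simply apply them directly.

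**Remark 2.** As in [1], safety is asserted only when the optimization problem is feasible, and we do not prove recursive feasibility. Without prior bounds, (8) is infeasible until some data have been collected. The optimality statements concern the long-horizon regime. Outside it, we have only Theorems 1 and 2(a).

## VI. Conclusions

We gave a convex safety filter that learns the model and the noise covariance from one trajectory, without prior bounds or persistence of excitation. Forgetting in proportion to leverage gives a confidence radius of iterated-logarithm size while losing little information. The resulting conservatism is minimax optimal over long horizons, including its leading constant as $\epsilon\to0$. Sharp rates for singular noise, multi-step filters, and output measurements are left for future work.

## Appendix I. Useful Lemmas

We use the Gaussian concentration bound $\mathbb P\{\chi_j>\sqrt j+t\}\le e^{-t^2/2}$ for $t\ge0$. We also use [20, Theorem II.13]: if $G$ is a $j\times n$ matrix of independent standard normal entries, then with probability at least $1-2e^{-t^2/2}$,
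$$(\sqrt j-\sqrt n-t)_+^2I\preceq G^\top G\preceq(\sqrt j+\sqrt n+t)^2I.\tag{9}$$

The first lemma is the recursion of [17], in a form that allows singular matrices.

**Lemma 1.** Let $V\succeq0$, and let the rows of $S$ lie in $\operatorname{range}V$. Put $V_+=V+zz^\top$, $S_+=S+wz^\top$, $g=z^\top V_+^\dagger z$, and $c=w-SV^\dagger z$. Then $g\in[0,1]$, with $g=1$ if $z\notin\operatorname{range}V$, and
$$S_+V_+^\dagger S_+^\top=SV^\dagger S^\top+ww^\top-(1-g)cc^\top .$$

*Proof.* For $M\succeq0$ and $y\in\operatorname{range}M$, we have $y^\top M^\dagger y=\max_\phi(2y^\top\phi-\phi^\top M\phi)$. Hence
$$g=\max_\phi\big[1-(1-z^\top\phi)^2-\phi^\top V\phi\big]\in[0,1].$$
If $z\notin\operatorname{range}V$, some $\phi\in\ker V$ has $z^\top\phi=1$, so $g=1$.

Both sides of the identity are symmetric, so by taking quadratic forms we may assume that $S$ has one row. For $\psi=V^\dagger S^\top+\phi$,
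$$2S_+\psi-\psi^\top V_+\psi=SV^\dagger S^\top+w^2-c^2+2cz^\top\phi-\phi^\top V_+\phi .$$
The maximum over $\phi$ of the last two terms is $gc^2$. ∎

**Lemma 2.** If $\xi\sim\mathcal N(0,1)$, $g\in[0,1]$, and $c\in\mathbb R$, then
$$\mathbb E\exp\Big(\frac{1-\epsilon}2\big[\xi^2-(1-g)(\xi-c)^2\big]\Big)\le\epsilon^{-g/2}.$$

*Proof.* Let $t=1-g+\epsilon g$. Completing the square shows that the expectation equals $t^{-1/2}\exp\big(-\epsilon(1-\epsilon)(1-g)c^2/(2t)\big)$. The weighted arithmetic–geometric mean inequality gives $t\ge\epsilon^g$. ∎

**Lemma 3.** If $a$ is uniform on the unit sphere of $\mathbb R^j$, then $\mathbb P\{a_1^2\ge1-\epsilon\}\ge\epsilon^{j/2}/j$.

*Proof.* The case $j=1$ is trivial. Otherwise $1-a_1^2$ has the $\mathrm{Beta}(\alpha,1/2)$ law with $\alpha=(j-1)/2$. Its density is at least $t^{\alpha-1}/\mathrm B(\alpha,1/2)$, so the probability is at least $\epsilon^\alpha/(\alpha\mathrm B(\alpha,1/2))$. The denominator is $\pi/2$ for $j=2$, and at most $2\alpha<j$ for $j\ge3$. ∎

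For a nonempty compact convex set $\mathcal K\subset\mathbb R^j$, let $\operatorname{mw}(\mathcal K)=\mathbb E\max_{y\in\mathcal K}y^\top\phi$, where $\phi$ is uniform on the unit sphere. This quantity is translation invariant, and it increases by $t$ when $\mathcal K$ is replaced by its closed $t$-neighbourhood.

**Lemma 4.** If $y\sim\mathcal N(\hat y,J^{-1})$ in $\mathbb R^j$, then $\mathbb P\{y\in\mathcal K\}\le\mathbb P\{\chi_j\le(\det J)^{1/(2j)}\operatorname{mw}(\mathcal K)\}$.

*Proof.* Urysohn's inequality [21] states that the volume of $\mathcal K$ is at most that of a ball of radius $\operatorname{mw}(\mathcal K)$. So the volume of $J^{1/2}(\mathcal K-\hat y)$ is at most that of a ball of radius $(\det J)^{1/(2j)}\operatorname{mw}(\mathcal K)$. Among sets of a given volume, the centred ball has the largest standard Gaussian measure. ∎

## Appendix II. Proof of Proposition 1

Let $\omega_{t,k}=\gamma_t\cdots\gamma_{k-1}$, so that $e^{-(\tau_k-\tau_t)}\le\omega_{t,k}\le1$. Define
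$$\lambda'_k=\lambda\omega_{0,k},\qquad S[k]=\sum_{t<k}\omega_{t,k}w[t]z[t]^\top,\qquad N[k]=S[k]V[k]^\dagger S[k]^\top .$$
Then $V[k]=\lambda'_kI+\sum_{t<k}\omega_{t,k}z[t]z[t]^\top$, and the rows of $S[k]$ and $Y[k]$ lie in its range. Let $\mathcal E$ be the event that
$$N[k]\preceq\beta_k^2W\quad\text{for all }k\ge0,\tag{10}$$
$$(\sqrt{k-j}-\nu_k)_+^2W\preceq\sum_{t=j}^{k-1}w[t]w[t]^\top\preceq(\sqrt{k-j}+\nu_k)^2W\quad\text{for all }0\le j<k.\tag{11}$$

Both statements are trivial if $W=0$. Otherwise write $w[k]=F\xi[k]$, where $F$ has full column rank $n'\le n$, $FF^\top=W$, and $\xi[k]\sim\mathcal N(0,I_{n'})$. By (9) and a union bound, (11) fails with probability at most $\sum_{k\ge1}k\eta/(4(k+1)^3)\le\eta/2$.

For (10), write $N[k]=F\tilde N[k]F^\top$, where $\tilde N[k]$ is defined like $N[k]$ with $\xi$ in place of $w$. Fix a unit vector $a\in\mathbb R^{n'}$ and put
$$y_k=\frac{1-\epsilon}2\,a^\top\tilde N[k]a,\qquad y_*=\frac p{2\epsilon}\log\frac1\epsilon .$$
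The variables $g_k$, $\gamma_k$, and $\tau_{k+1}$ are $\mathcal F_k$-measurable. By (3) and Lemmas 1 and 2,
$$\mathbb E\{e^{y_{k+1}/\gamma_k}\mid\mathcal F_k\}\le e^{y_k}\epsilon^{-g_k/2}=e^{y_k+\mu_ky_*}.$$
Apply Jensen's inequality to $t\mapsto t^{\gamma_k}$, then use $\gamma_k\mu_k=1-\gamma_k$ and the convexity of the exponential:
$$\mathbb E\{e^{y_{k+1}}\mid\mathcal F_k\}\le e^{\gamma_ky_k+(1-\gamma_k)y_*}\le\gamma_ke^{y_k}+(1-\gamma_k)e^{y_*}\le e^{y_k}+\mu_ke^{y_*}.$$

Let $M_k$ be the average of $e^{y_k-y_*}$ over $a$ uniform on the sphere. Then $M_0\le1$ and $\mathbb E\{M_{k+1}\mid\mathcal F_k\}\le M_k+\mu_k$. With $f(t)=(1+t)^{-1-\epsilon}$, define
$$Z_k=f(\tau_k)M_k+\int_{\tau_k}^\infty f(t)\,dt .$$
Since $f$ is decreasing, $f(\tau_{k+1})\le f(\tau_k)$ and $f(\tau_{k+1})\mu_k\le\int_{\tau_k}^{\tau_{k+1}}f$. Hence $Z_k$ is a nonnegative supermartingale, and $Z_0\le1+1/\epsilon\le3/(2\epsilon)$. By Ville's maximal inequality, with probability at least $1-\eta/2$,
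$$M_k\le\frac{3(1+\tau_k)^{1+\epsilon}}{\epsilon\eta}\quad\text{for all }k.$$
Lemma 3, applied along a top eigenvector of $\tilde N[k]$, gives
$$M_k\ge\frac{\epsilon^{n/2}}n\exp\Big(\frac{(1-\epsilon)^2}2\|\tilde N[k]\|-y_*\Big).$$
These two inequalities give $\|\tilde N[k]\|\le\beta_k^2$, which is (10). Thus $\mathbb P\{\mathcal E\}\ge1-\eta$.

Finally, $(\hat\Theta[k]-\Theta)V[k]=S[k]-\lambda'_k\Theta=:S'[k]$. Therefore
$$Q[k]:=(\hat\Theta[k]-\Theta)V[k](\hat\Theta[k]-\Theta)^\top=S'[k]V[k]^\dagger S'[k]^\top .$$
The triangle inequality and $V[k]\succeq\lambda'_kI$ give $\|a\|_{Q[k]}\le\|a\|_{N[k]}+\sqrt{\lambda'_k}\,\|\Theta^\top a\|$. The proposition follows from (10). ∎

## Appendix III. Proof of Proposition 2

We have $S'[t+1]=\gamma_t(S'[t]+w[t]z[t]^\top)$. If $z[t]\in\operatorname{range}V[t]$, then $w[t]-S'[t]V[t]^\dagger z[t]=\hat w[t]$. Otherwise $g_t=1$. In both cases Lemma 1 gives
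$$(1+\mu_t)Q[t+1]=Q[t]+w[t]w[t]^\top-(1-g_t)\hat w[t]\hat w[t]^\top .$$
Summing over $t<k$ yields the identity
$$R[k]=\sum_{t<k}w[t]w[t]^\top+Q[0]-Q[k]-\sum_{t<k}\mu_tQ[t+1].\tag{12}$$
Since $Q[t]\succeq0$ and $Q[0]=\lambda\Theta\Theta^\top\preceq b^2I$, on every trajectory
$$R[k]\preceq\sum_{t<k}w[t]w[t]^\top+b^2I.\tag{13}$$
With (11), this proves the upper bound.

On $\mathcal E$, Proposition 1 and the monotonicity of $\beta_t$ give $Q[t]\preceq2\beta_k^2W+2b^2I$ for $t\le k$. Substitute this and (11) into (12), and use $(\sqrt k-\nu_k)_+^2\ge k-2\nu_k\sqrt k$. The result is $R[k]\succeq D_kW-2(1+\tau_k)b^2I$, which is the lower bound. ∎

## Appendix IV. Proof of Proposition 3

On $\mathcal B_T$, the matrix $V[k]$ is invertible for $k\ge k_0$. For such $k$, the matrix determinant lemma gives
$$\log\frac{\det V[k+1]}{\det V[k]}=-\log(1-g_k)-p\log\Big(1+\frac{\epsilon g_k}p\Big)\ge(1-\epsilon)g_k.\tag{14}$$
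Also, $\det V[T]\le(\operatorname{Tr}V[T]/p)^p\le(\lambda+Td^2)^p$. Summing (14) from $k_0$, and using $g_k\le1$ for $k<k_0$, proves (5).

For (6), we find an early time at which the state block of $V$ is already large. Note that $L\sim\log T$, and that $\bar\beta$ and $\nu_T$ are $T^{o(1)}$. Consider $\lceil L\rceil$ consecutive blocks of length $\Delta=\lfloor T/\log^3T\rfloor$, starting at time zero. Since $\tau_T\le L$, one block $\{j,\dots,k-1\}$ has $\tau_k-\tau_j\le1$. In that block, $\omega_{t,k}\ge1/e$. Put $K=k+1$, so that $k_0\le K=O(T/\log^2T)$.

By (1),
$$\begin{aligned}\sum_{t<k}\omega_{t,k}x[t+1]x[t+1]^\top={}&(\Theta+S[k]V[k]^\dagger)V[k](\Theta+S[k]V[k]^\dagger)^\top\\&+\sum_{t<k}\omega_{t,k}w[t]w[t]^\top-N[k]-\lambda'_k\Theta\Theta^\top .\end{aligned}$$
Moreover, $\omega_{t+1,K}=\omega_{t,k}\gamma_k/\gamma_t\ge\omega_{t,k}/2$. By (10) and (11), the upper-left $n\times n$ block of $V[K]$ is therefore at least
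$$\tfrac12\Big[\big(e^{-1}(\sqrt\Delta-\nu_T)^2-\bar\beta^2\big)W-b^2I\Big]\succeq\frac{r_0\Delta}6I$$
for large $T$. Since $V[K]\succeq\lambda_0e^{-\tau_T}I$, the Schur complement of this block is at least $\lambda_0e^{-\tau_T}I_m$. Thus $\det V[K]\ge(r_0\Delta/6)^n(\lambda_0e^{-\tau_T})^m$. Summing (14) from $K$ gives
$$(1-\epsilon)\sum_{t=K}^{T-1}g_t\le n\log\frac{6(\lambda+Td^2)}{r_0\Delta}+m(L+\tau_T)\le O(n\log\log T)+\frac{mL}{1-\epsilon}.$$
By Cauchy–Schwarz, the times $t\ge K$ contribute at most the right side of (6). The earlier times contribute at most $\sqrt{2pLK}=O(\sqrt{pT/\log T})=o(\sqrt{mT\log T})$. ∎

## Appendix V. Proof of Theorem 1

On $\mathcal E$, Proposition 2 and $\|W\|\le r$ give $\bar\sigma_k(a)\ge\sigma(a)$ for all $k$ and unit vectors $a$. For $z\in\operatorname{range}V[k]$, Proposition 1 and Cauchy–Schwarz give
$$|a^\top(\hat\Theta[k]-\Theta)z|\le(\beta_k\sigma(a)+b)\|z\|_{V[k]^\dagger}.\tag{15}$$
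Hence $U_k\ge U_k^\star$ on $\mathcal E$, and every solution of (8) satisfies (2) there.

The event that $u[k]$ satisfies (2) belongs to $\mathcal F_k$. On it, the next state is unsafe only if $a^\top w[k]>q\sigma(a)$ for some row $a^\top$ of $H[k+1]$. If $q=\Phi^{-1}(1-\delta/l)$, a union bound shows that this has conditional probability at most $\delta$. If $q=\chi_{n,1-\delta}$, the same bound follows from $a^\top w[k]\le\sigma(a)\|\xi[k]\|$. The last claim follows by adding $\mathbb P\{\mathcal E^c\}\le\eta$. ∎

## Appendix VI. Proof of Theorem 2

*Part (a).* Work on $\mathcal E\cap\mathcal B_T$. Since $\bar\beta^2\ge p$, we have $k_0\le pL\le\Gamma$. For $64\Gamma\le k<T$,
$$k-D_k\le2\nu_T\sqrt k+2\Gamma\le k/2 .$$
Use Proposition 2 and the inequality $(1-t)^{-1/2}\le1+t$ on $[0,1/2]$. For these $k$ and all unit vectors $a$,
$$\bar\sigma_k(a)-\sigma(a)\le\zeta_k:=\varsigma\Big(\frac{4(\nu_T+\sqrt{1+L})}{\sqrt k}+\frac{2\Gamma}k\Big)\le\varsigma .$$
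Let $v[k]=(\Theta-\hat\Theta[k])z[k]$ and $\ell_k=\|z[k]\|_{V[k]^{-1}}=\sqrt{g_k/(1-g_k)}$. By (7) and (15),
$$(U_k-U_k^\star)(u[k],a)\le\|v[k]\|+\big(\bar\beta(\sigma+\zeta_k)+b\big)\ell_k+q\zeta_k,\qquad\|v[k]\|\le(\bar\beta\sigma+b)\ell_k.\tag{16}$$

By (5), at most $4pL\le4\Gamma$ times have $g_k>1/2$. Charge one to each of these and to each $k<64\Gamma$. Over the remaining times,
$$\sum\ell_k\le\sum\sqrt{2g_k}\le2\sqrt{pTL},\qquad\sum\zeta_k\le\varsigma\Big(8(\nu_T+\sqrt{1+L})\sqrt T+2\Gamma(1+\log T)\Big).\tag{17}$$
Summing (16) proves (a).

*Part (b).* Now $\Gamma=T^{o(1)}$ and $\bar\beta\to\infty$. Let $\mathcal I=\{k:T^{1/3}\le k<T,\ g_k\le1/2\}$. The other times contribute $O(T^{1/3})$. On $\mathcal I$, we have $\zeta_k=o(1)$ uniformly and $\ell_k\le\sqrt{g_k}+g_k$. By (5) and (6),
$$\sum_{k\in\mathcal I}\ell_k\le\frac{1+o(1)}{1-\epsilon}\sqrt{mT\log T}.$$
Since $q^2=O(n)$ and $\nu_T^2=O(n+\log(T/\eta))$, (16) and (17) give
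$$C_T\le\sum_{k\in\mathcal I}\|v[k]\|+\frac{1+o(1)}{1-\epsilon}\,\sigma\bar\beta\sqrt{mT\log T}+O\Big(\sqrt{nT\big(n+\log(T/\eta)\big)}\Big).\tag{18}$$
By (16), the first term obeys the same bound as the second, and $\bar\beta^2=O(p+\Lambda)$. Since $n=o(m\log T)$, we also have $n(n+\log(T/\eta))=O((p+\Lambda)m\log T)$. This proves (b).

*Part (c).* Here $\bar\beta\sim\sqrt{2(1+\epsilon)\log\log T}/(1-\epsilon)$, and the last term in (18) is $O(\sqrt{T\log T})$. It remains to show that the first term is negligible.

Let $T'$ be the number of $k<T$ with $\sum_{t\le k}g_t\le2pL$. Then $\{k<T'\}\in\mathcal F_k$, and $T'=T$ on $\mathcal B_T$. Since $\hat w[k]=w[k]+v[k]$,
$$\mathbb E\{\|\hat w[k]\|^2\mid\mathcal F_k\}=\operatorname{Tr}W+\|v[k]\|^2 .$$
Take the trace of (13) at time $T'$ and then the unconditional expectation. This gives
$$\mathbb E\sum_{k<T'}(1-g_k)\|v[k]\|^2\le\operatorname{Tr}W\cdot\mathbb E\sum_{k<T'}g_k+nb^2=O(\log T).$$
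By Markov's inequality, the sum on the left is at most $\log T\sqrt{\log\log T}$ outside an event of probability $o(1)$. In that case, on $\mathcal B_T$, Cauchy–Schwarz gives
$$\sum_{k\in\mathcal I}\|v[k]\|\le\sqrt{2T\log T}\,(\log\log T)^{1/4},$$
which is of lower order than the second term of (18). ∎

## Appendix VII. Proof of Theorem 3

Measuring the state in units of $\sigma$ changes only $s$ and the cap in $C_T$. The proof uses only that these are fixed positive numbers, so assume $\sigma=1$. It suffices to prove the bound with $1-4\theta$ in place of $1-\theta$, for $\theta\le1/10$. Throughout, $T$ is large.

**The experiment.** Put
$$\kappa=(1-2\theta)\frac{\log T}T,\qquad j_k=T^\theta(1+\kappa)^k,\qquad u[k]=\sqrt{m\kappa j_k}\,\phi_k,$$
where the $\phi_k$ are independent and uniform on the unit sphere of $\mathbb R^m$. For $k\le T$, we have $j_k\le T^{1-\theta}$, so $\max_k\|u[k]\|\to0$ and the inputs lie in $\mathcal U$. When $\|B\|_F\le s$, the energy bound in the theorem holds with probability $1-o(1)$, by Chebyshev's inequality for $\sum_k\|w[k]\|^2$.

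Draw the entries of $B$ independently from $\mathcal N(0,1/j_0)$. Gaussian concentration gives $\mathbb P\{\|B\|_F>s\}\le\eta/T$. Let $\mathcal V$ be the event that $\|B\|_F\le s$ and $U_k\ge U_k^\star$ for all $k,u,a$. Validity gives
$$\mathbb P\{\mathcal V^c\}\le\eta+\eta/T\le2\eta .$$
We prove the lower bound on $\mathcal V$, outside an event of probability $o(1)$. Averaging over $B$ then yields a fixed matrix with the required property.

Let $\mathcal D_k$ be generated by the states up to time $k$, the earlier inputs and constraint rows, and the seed of the rule. Given $\mathcal D_k$, the rows of $B$ are independent Gaussian vectors with covariance $J_k^{-1}$, where
$$J_k=j_0I+\sum_{t<k}u[t]u[t]^\top .$$
We have $\mathbb EJ_k=j_kI$ and $\operatorname{Tr}J_k=mj_k$, so $\det J_k\le j_k^m$. Furthermore,
$$\mathbb E\|J_k-j_kI\|_F^2\le\sum_{t<k}(m\kappa j_t)^2\le m^2\kappa j_k^2 .$$
Hence the event $\mathcal G_k=\{\tfrac12j_kI\preceq J_k\preceq\tfrac32j_kI\}\in\mathcal D_k$ fails with probability at most $4m^2\kappa=o(1)$.

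We will use the following consequence of Chebyshev's inequality and the orthogonality of martingale differences. If $X_k\in[0,M]$ is measurable with respect to $(\mathcal D_{k+1},B)$, then with probability $1-o(1)$,
$$\sum_{k<T}X_k\ge\sum_{k<T}\mathbb E\{X_k\mid\mathcal D_k,B\}-MT^{2/3}.\tag{19}$$

**Case 1: $\max\{2\Lambda,m/16\}\ge n/16$.** Use the constraint row $e_1^\top$ at all times. Let $y=B_1^\top$ and $\hat y_k=\mathbb E\{y\mid\mathcal D_k\}$, and put
$$\rho=(1-2\theta)\sqrt{\max\{2\Lambda,m/16\}},\qquad\rho_k=\rho/\sqrt{j_k}.$$
Since $\sqrt m\le5\rho$ and $\rho^2\ge\Lambda$, on $\mathcal G_k$ we have
$$\mathbb P\{\|y-\hat y_k\|>10\rho_k\mid\mathcal D_k\}\le\mathbb P\{\chi_m>7\rho\}\le e^{-2\Lambda}.\tag{20}$$
Define the $\mathcal D_k$-measurable closed convex sets
$$\mathcal K_k=\{y'\mid y'^\top u+q\le U_t(u,e_1)\text{ for all }t\le k,\ u\in\mathcal U\},\qquad\mathcal K_k'=\{y'\in\mathcal K_k\mid\|y'-\hat y_k\|\le11\rho_k\}.$$
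The sets $\mathcal K_k$ decrease with $k$, and on $\mathcal V$ they all contain $y$. Consider the events
$$\mathcal S_k=\mathcal G_k\cap\{\mathcal K_k'\ne\emptyset,\ \operatorname{mw}(\mathcal K_k')<\rho_k\},\qquad\mathcal A_k=\{\theta\rho_k<\operatorname{dist}(y,\mathcal K_k)\le21\rho_k\}.$$
The first says that the rule is narrow at time $k$. The second says that it misses $y$ by a distance comparable to $\rho_k$.

*A narrow rule risks such a miss.* On $\mathcal S_k$, suppose that $\|y-\hat y_k\|\le10\rho_k$ and $\operatorname{dist}(y,\mathcal K_k')>\theta\rho_k$. Any point of $\mathcal K_k$ within $\theta\rho_k$ of $y$ would lie in $\mathcal K_k'$, and every point of $\mathcal K_k'$ is within $21\rho_k$ of $y$. So $\mathcal A_k$ occurs. Apply Lemma 4 to the $\theta\rho_k$-neighbourhood of $\mathcal K_k'$ and use (20). On $\mathcal S_k$,
$$\mathbb P\{\mathcal A_k\mid\mathcal D_k\}\ge\mathbb P\{\chi_m>(1+\theta)\rho\}-e^{-2\Lambda}\ge e^{-(1-\theta)\Lambda}.\tag{21}$$
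For the last step, note that $\Lambda\to\infty$ and $(1+\theta)\rho\le\max\{\sqrt m/4,(1-\theta)\sqrt{2\Lambda}\}$. The Paley–Zygmund inequality gives $\mathbb P\{\chi_m>\sqrt m/4\}\ge1/4$. Also,
$$\mathbb P\{\chi_m>(1-\theta)\sqrt{2\Lambda}\}\ge\mathbb P\{\chi_1>(1-\theta)\sqrt{2\Lambda}\}=e^{-(1-\theta)^2\Lambda(1+o(1))}.$$

*Misses at distant times are incompatible.* If $\mathcal A_t$ and $\mathcal A_k$ both occur with $t<k$, then
$$\theta\rho_t<\operatorname{dist}(y,\mathcal K_t)\le\operatorname{dist}(y,\mathcal K_k)\le21\rho_k .$$
So $(1+\kappa)^{(k-t)/2}<21/\theta$. At most $O(1/\kappa)$ of the events $\mathcal A_k$ can therefore occur together, and none occurs on $\mathcal V$. Thus
$$\sum_{k<T}\mathbb P\{\mathcal A_k\}=O(\eta/\kappa)=O(Te^{-\Lambda}).$$
By (21), $\sum_{k<T}\mathbb P\{\mathcal S_k\}=O(Te^{-\theta\Lambda})=o(T)$.

Combine this with (20), the bound on $\mathbb P\{\mathcal G_k^c\}$, and Markov's inequality. On $\mathcal V$, outside an event of probability $o(1)$, all but $o(T)$ times satisfy $y\in\mathcal K_k'$ and $\operatorname{mw}(\mathcal K_k')\ge\rho_k$.

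*Width forces conservatism.* Let $X_k=\max_{y'\in\mathcal K_k'}(y'-y)^\top u[k]$ if $y\in\mathcal K_k'$, and $X_k=0$ otherwise. By the definition of $\mathcal K_k$, we have $X_k\le[(U_k-U_k^\star)(u[k],e_1)]_+$. Also, $0\le X_k\le22\rho\sqrt{m\kappa}=o(1)$, so $C_T\ge\sum_kX_k$. Since $\phi_k$ is independent of $(\mathcal D_k,B)$, on $\{y\in\mathcal K_k'\}$,
$$\mathbb E\{X_k\mid\mathcal D_k,B\}=\sqrt{m\kappa j_k}\,\operatorname{mw}(\mathcal K_k').$$
Now (19) gives
$$C_T\ge(1-o(1))\,T\rho\sqrt{m\kappa}\ge(1-4\theta)\sqrt{\max\{2\Lambda,m/16\}\,mT\log T}.$$
In this case $\max\{2\Lambda,m/16\}\ge p/32$, so the claim follows.

**Case 2: $n/16>\max\{2\Lambda,m/16\}$.** Here $n\to\infty$. Let $H[k+1]=a_k^\top$, where the $a_k$ are uniform on the unit sphere of $\mathbb R^n$ and independent of each other, the inputs, the noise, and $B$.

Given $\mathcal D_k$ and $u[k]$, the vector $y_k=Bu[k]$ is Gaussian with some mean $\hat y_k$ and covariance $t_k^2I$, where $t_k^2=u[k]^\top J_k^{-1}u[k]$. On $\mathcal G_k$, we have $\tfrac23m\kappa\le t_k^2\le2m\kappa$. Define
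$$\mathcal K_k''=\{y'\mid\|y'-\hat y_k\|\le2\sqrt n\,t_k,\ \ a^\top y'+q\le U_k(u[k],a)\text{ for all unit }a\}.$$
By Lemma 4,
$$\mathbb P\{y_k\in\mathcal K_k'',\ \operatorname{mw}(\mathcal K_k'')<\sqrt n\,t_k/2\}\le\mathbb P\{\chi_n\le\sqrt n/2\}=o(1).$$
Also, $\mathbb P\{\mathcal V\cap\{y_k\notin\mathcal K_k''\}\}\le\mathbb P\{\chi_n>2\sqrt n\}=o(1)$. So on $\mathcal V$, outside an event of probability $o(1)$, all but $o(T)$ times satisfy $\mathcal G_k$, $y_k\in\mathcal K_k''$, and $\operatorname{mw}(\mathcal K_k'')\ge\sqrt{nm\kappa/6}$.

Let $X_k=\max_{y'\in\mathcal K_k''}a_k^\top(y'-y_k)$ on $\mathcal G_k\cap\{y_k\in\mathcal K_k''\}$, and $X_k=0$ otherwise. Then $0\le X_k\le4\sqrt{2nm\kappa}=o(1)$, and $C_T\ge\sum_kX_k$ as before. On the former event, $\mathbb E\{X_k\mid\mathcal D_k,u[k],B\}=\operatorname{mw}(\mathcal K_k'')$. Applying (19) with $u[k]$ adjoined to $\mathcal D_k$ gives
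$$C_T\ge(1-o(1))\,T\sqrt{nm\kappa/6}\ge\sqrt{(n/16)\,mT\log T}.$$
Since $n/16\ge\max\{2\Lambda,p/32\}$ in this case, the proof is complete. ∎
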